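# A midpoint recipe for the convexification theorem of Bouchitté and Phan

Claude

*Autonomous unpublished manuscript*

*Un argument de milieux pour le théorème de convexification de Bouchitté et Phan*

**Keywords:** Non-convex optimization, Γ-convergence, Extreme points, Convex envelope

**Abstract.** Let uniformly coercive non-negative functionals be lifted, by a continuous injection, to the extreme points of a compact convex metrizable set. Bouchitté and Phan proved that convexification does not change their Γ-limit at the lifted points. We give a short proof that uses neither measures nor Milman's theorem. The distance to an extreme point is bounded by an explicit concave function vanishing at that point, and a penalization does the rest. The lower and upper Γ-limits are both identified.

**Résumé.** Pour des fonctionnelles positives et uniformément coercives, relevées par une injection continue aux points extrémaux d'un convexe compact métrisable, la convexification préserve les Γ-limites aux points relevés. Nous démontrons ce théorème de Bouchitté et Phan par une pénalisation concave explicite.

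## 1. Introduction

Convex duality can be applied to a non-convex problem once its competitors have been identified with extreme points of a convex set. The model is the identification of a function with the characteristic function of its subgraph. It underlies the calibration method of Alberti, Bouchitté and Dal Maso [1] and Chambolle's representation of relaxed functionals on $L^1$ [2]. Bouchitté and Phan [3, Theorem 2.1] established the general principle: under the compactness assumptions (H1) and (H2) below, convexifying the lifted functionals does not alter their variational limit at the lifted points.

We know of two routes to this result. The one taken in [3] goes through probability measures. It needs their weak-star compactness, the existence and continuity of barycenters, and Bauer's theorem that an extreme point is the barycenter only of its own Dirac mass [4, Chapter 1]. It also needs the equivalence of sequential and topological Γ-limits. Representing measures are likewise the tool in the studies of convex envelopes [5,6].

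The second route is to apply Milman's converse of the Krein–Milman theorem [7, Theorem 3.25] to truncated epigraphs. Related statements are due to Brøndsted [8] for convex functions and to Jerison [9] for sequences of sets. The work then lies in Milman's theorem. Its usual proofs rely either on measures again, or on a covering by small convex sets and the compactness of the convex hull of their union. One must afterwards pass from sets to Γ-limits.

This note gives a more direct argument. Extremality enters only through its definition: an extreme point is not the midpoint of a non-trivial chord. Apart from elementary topology, we use two facts on which the setting already rests, namely that continuous linear forms separate points and that the biconjugate is the convex lower semicontinuous (l.s.c.) envelope. The proof reduces to one inequality, (4) below, from which the required sequences are read off without a diagonal argument.

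The ingredients have a history. The chord functions $\mu_j$ in (3) are not ours: we recall them, as a test for extremality, from Tolstonogov's work on extreme selectors [10] (this attribution is from memory). They are widths of Macbeath regions [11], and their sum plays a role similar to that of the Choquet function in differential inclusions [12]. Penalization by a distance is the Moreau–Yosida device [13, Chapter 9]. What we have not seen elsewhere is the evaluation of these functions at the midpoint $(v+w)/2$, which turns them into a concave majorant of the distance from $w$ to $v$, and the proof that results. Every property that we need of them is proved below.

Section 2 contains the proof, which consists of Lemma 2.2 and the argument following it. We then deduce the dual criterion for Γ-convergence of [3, Theorem 2.5]. In Section 3 we compute the penalty for subgraphs, and in Section 4 we discuss the assumptions.

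## 2. General framework

Let $X$ be a topological space, $Y$ a real Hausdorff locally convex space with dual $Y^*$, and $\varphi:u\in X\mapsto\varphi_u\in Y$ a continuous injection. The first assumption is:

$$\varphi(X)\text{ consists of extreme points of a compact convex metrizable set }K\subset Y. \tag{H1}$$

We are given functionals $F^\varepsilon:X\to[0,+\infty]$, none identically $+\infty$. The index $\varepsilon>0$ runs through a sequence decreasing to $0$ (the proof of Theorem 2.1 is the same for a continuous parameter). The second assumption is uniform coercivity:

$$\text{for every }R\text{ there is a compact }C_R\subset X\text{ containing }\{F^\varepsilon\le R\}\text{ for all }\varepsilon. \tag{H2}$$

Put $F_0^\varepsilon(\varphi_u)=F^\varepsilon(u)$ and $F_0^\varepsilon=+\infty$ outside $\varphi(X)$, and let

$$G^\varepsilon:=(F_0^\varepsilon)^{**}.$$

By the Fenchel–Moreau theorem, $G^\varepsilon$ is the greatest convex l.s.c. function $Y\to(-\infty,+\infty]$ lying below $F_0^\varepsilon$. In particular $G^\varepsilon\ge0$, and $G^\varepsilon=+\infty$ outside $K$.

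As in [3], the lower and upper Γ-limits of $F^\varepsilon$ are

$$F'(u)=\inf_{u_\varepsilon\to u}\ \liminf_{\varepsilon\to0}F^\varepsilon(u_\varepsilon),\qquad F''(u)=\inf_{u_\varepsilon\to u}\ \limsup_{\varepsilon\to0}F^\varepsilon(u_\varepsilon). \tag{1}$$

The limits $G'$ and $G''$ of $G^\varepsilon$ are defined on $Y$ in the same way. The definition by neighborhoods is treated in Section 4.1. We write $\overline F$ for the greatest l.s.c. minorant of $F$.

**Theorem 2.1.** *Assume (H1) and (H2). Then, for every $u\in X$,*

$$F'(u)=G'(\varphi_u)\le G''(\varphi_u)=F''(u).$$

*If $F^\varepsilon=F$ does not depend on $\varepsilon$, then $\overline F(u)=(F_0)^{**}(\varphi_u)$.*

The statement in [3] has "$\le$" in place of the two equalities in the display. We need one lemma, which concerns $K$ alone.

**Lemma 2.2.** *Let $K\subset Y$ be compact, convex and metrizable. There are a metric $d$ inducing the topology of $K$ and a concave upper semicontinuous (u.s.c.) function $\mu:K\to[0,1]$, vanishing at the extreme points, such that*

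$$d(a,b)\le\mu\Big(\frac{a+b}2\Big)\qquad\text{for all }a,b\in K. \tag{2}$$

**Proof.** The open sets $\{(a,b)\in K^2:\langle a-b,g\rangle\ne0\}$, $g\in Y^*$, cover the complement of the diagonal. As $K^2$ has a countable base, a sequence of forms $(g_j)_{j\ge1}$ suffices. Rescale them so that $|\langle a-b,g_j\rangle|\le2^{-j}$ on $K^2$, and set

$$\begin{gathered}
d(a,b)=\sum_j|\langle a-b,g_j\rangle|,\qquad \mu=\sum_j\mu_j,\\
\mu_j(m)=\max\{\langle a-b,g_j\rangle:\ a,b\in K,\ a+b=2m\}.
\end{gathered} \tag{3}$$

The metric $d$ is continuous and $K$ is compact, so $d$ induces the topology of $K$.

The maximum in (3) is taken over a compact set of pairs containing $(m,m)$. Hence it is attained and $0\le\mu_j\le2^{-j}$. If $m$ is extreme, there is no other pair and $\mu_j(m)=0$. Exchanging $a$ and $b$ shows that $|\langle a-b,g_j\rangle|\le\mu_j(\frac{a+b}2)$, which gives (2).

The function $\mu_j$ is concave, since a convex combination of pairs admissible for $m$ and $m'$ is admissible for the same combination of $m$ and $m'$. It is u.s.c., since $\{\mu_j\ge s\}$ is the image of the compact set $\{(a,b)\in K^2:\langle a-b,g_j\rangle\ge s\}$ under the midpoint map. Both properties pass to the uniformly convergent sum $\mu$. $\square$

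**Proof of Theorem 2.1.** Fix $u$ and put $v=\varphi_u$. Since $\varphi$ is continuous and $G^\varepsilon\circ\varphi\le F^\varepsilon$, we have $G'(v)\le F'(u)$ and $G''(v)\le F''(u)$. We prove the reverse inequalities.

The function $\rho(w):=\mu(\frac{v+w}2)$ is concave and u.s.c. on $K$, with $\rho\ge d(\cdot,v)$ and $\rho(v)=0$. We claim that, for all $\delta>0$ and $w\in K$,

$$\inf_{x\in X}\Big\{F^\varepsilon(x)+\frac{d(\varphi_x,v)}{\delta}\Big\}\ \le\ G^\varepsilon(w)+\frac{\rho(w)}\delta. \tag{4}$$

Indeed, let $c$ be the left-hand side, which is finite. The function $c-\rho/\delta$, extended by $+\infty$ outside $K$, is convex, l.s.c. and below $F_0^\varepsilon$. It is therefore below $G^\varepsilon$.

Now let $w_\varepsilon\to v$. We may assume that $w_\varepsilon\in K$, because replacing the other terms by $v$ does not increase $G^\varepsilon(w_\varepsilon)$. By upper semicontinuity, $\delta_\varepsilon:=\sqrt{\rho(w_\varepsilon)+\varepsilon}$ tends to $0$. Inequality (4) provides $x_\varepsilon\in X$ with

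$$F^\varepsilon(x_\varepsilon)+\frac{d(\varphi_{x_\varepsilon},v)}{\delta_\varepsilon}\ \le\ G^\varepsilon(w_\varepsilon)+2\delta_\varepsilon .$$

Given $R>0$, set $u_\varepsilon=x_\varepsilon$ if $G^\varepsilon(w_\varepsilon)\le R$, and $u_\varepsilon=u$ otherwise. Then

$$F^\varepsilon(u_\varepsilon)\le R+2\delta_\varepsilon\quad\text{whenever }G^\varepsilon(w_\varepsilon)\le R, \tag{5}$$

and $d(\varphi_{u_\varepsilon},v)\le\delta_\varepsilon(R+2\delta_\varepsilon)\to0$. For small $\varepsilon$, the point $u_\varepsilon$ lies in the compact set $C_{R+1}\cup\{u\}$, on which the continuous injection $\varphi$ is a homeomorphism onto its image. Hence $u_\varepsilon\to u$.

If $R>\liminf G^\varepsilon(w_\varepsilon)$, then (5) applies for arbitrarily small $\varepsilon$, so $F'(u)\le R$. If $R>\limsup G^\varepsilon(w_\varepsilon)$, it applies for all small $\varepsilon$, so $F''(u)\le R$. Taking the infimum over $R$ and $(w_\varepsilon)$ gives $F'(u)\le G'(v)$ and $F''(u)\le G''(v)$.

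Finally, let $F^\varepsilon=F$ and $G=(F_0)^{**}$. As $G\circ\varphi$ is an l.s.c. minorant of $F$,

$$G(v)\le\overline F(u)\le F'(u)=G'(v)\le G(v).\qquad\square$$

**Remark 2.3.** For metrizable $K$, the theorems on which the two earlier routes depend are themselves consequences of Lemma 2.2. Define $\rho$ as above for an arbitrary $v\in K$, so that $\rho(v)=\mu(v)$.

If $v$ lies in the closed convex hull of $A\subset K$, the closed convex set $\{\rho\ge d(v,A)\}$ contains $A$, hence $v$. Thus $d(v,A)\le\mu(v)$. If $v$ is the barycenter of a probability measure $\nu$ on $K$, Jensen's inequality gives $\int d(w,v)\,\nu(\mathrm dw)\le\mu(v)$. For extreme $v$, these two bounds are the theorems of Milman and Bauer.

**Homogeneous variant.** The rest of this section deduces the dual form of Theorem 2.1 by standard arguments. Assume in addition:

$$\text{some }l_0\in Y^*\text{ is equal to }1\text{ on }K. \tag{H3}$$

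For $g\in Y^*$, define

$$m_\varepsilon(g):=\inf_{x\in X}\{F^\varepsilon(x)-\langle\varphi_x,g\rangle\}=-(F_0^\varepsilon)^*(g)=\inf_K\{G^\varepsilon-\langle\cdot,g\rangle\}.$$

These numbers are finite, and bounded below uniformly in $\varepsilon$. Let $D_\varepsilon=\{m_\varepsilon>0\}$. Any set between this one and $\{m_\varepsilon\ge0\}$ would serve equally well.

We give $Y^*$ the topology of uniform convergence on compact subsets of $Y$. The lower Kuratowski limit $Li(D_\varepsilon)$ consists of the limits of sequences $g_\varepsilon\in D_\varepsilon$. The upper limit $Ls(D_\varepsilon)$ consists of the limits of their subsequences.

**Lemma 2.4.** *Under (H1) and (H3),*

$$Li(D_\varepsilon)=\{g:\liminf m_\varepsilon(g)\ge0\},\qquad Ls(D_\varepsilon)=\{g:\limsup m_\varepsilon(g)\ge0\}.$$

**Proof.** The definition of $m_\varepsilon$ gives, for $g,h\in Y^*$ and $s\in\mathbb R$,

$$|m_\varepsilon(g)-m_\varepsilon(h)|\le\max_K|\langle\cdot,g-h\rangle|,\qquad m_\varepsilon(g+s\,l_0)=m_\varepsilon(g)-s. \tag{6}$$

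The first relation proves both inclusions "$\subset$". For the converse, let $s_\varepsilon=\max\{-m_\varepsilon(g),0\}$. By the second relation, $g-(s_\varepsilon+\varepsilon)l_0$ belongs to $D_\varepsilon$. It tends to $g$ along every subsequence on which $s_\varepsilon\to0$. $\square$

We shall use the following textbook facts about functions on a compact metric space [13, Chapters 6–8 and 11]. None of them was needed for Theorem 2.1.

- Every sequence has a Γ-convergent subsequence. If all such subsequences have the same limit, the whole sequence Γ-converges.
- Γ-convergence is preserved by adding a continuous function, and it implies convergence of the infima.
- Upper Γ-limits are l.s.c. On the convex set $K$, the upper Γ-limit of convex functions is convex.

**Theorem 2.5.** *Under (H1), (H2) and (H3), the following are equivalent:*

i) *$F^\varepsilon$ Γ-converges in $X$ to some $F$;*

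ii) *$G^\varepsilon$ Γ-converges in $Y$ to some $G$;*

iii) *$Li(D_\varepsilon)$ and $Ls(D_\varepsilon)$ are the same set $D$;*

iv) *for every $g\in Y^*$, $m_\varepsilon(g)$ has a limit $m(g)\in(-\infty,+\infty]$.*

*When they hold,*

$$D=\{g\in Y^*:\langle\varphi_u,g\rangle\le F(u)\ \text{ for all }u\in X\}, \tag{7}$$

$$G(w)=\sup_{g\in D}\langle w,g\rangle\ \text{ if }\langle w,l_0\rangle=1,\qquad G(w)=+\infty\ \text{ otherwise}, \tag{8}$$

$$F(u)=G(\varphi_u)=\sup_{g\in D}\langle\varphi_u,g\rangle. \tag{9}$$

**Proof.** ii) ⇒ i). This is Theorem 2.1, which also gives $F=G\circ\varphi$.

i) ⇒ iv). We show that $m_\varepsilon(g)$ tends to

$$m(g)=\inf_{x\in X}\{F(x)-\langle\varphi_x,g\rangle\}. \tag{10}$$

Testing $m_\varepsilon(g)$ on convergent sequences gives $\limsup m_\varepsilon(g)\le m(g)$. Suppose that $\ell=\liminf m_\varepsilon(g)$ is finite. Along a subsequence, choose $x_\varepsilon$ with $F^\varepsilon(x_\varepsilon)-\langle\varphi_{x_\varepsilon},g\rangle\to\ell$. As $g$ is bounded on $K$, these points eventually lie in some $C_R$. This compact set is metrizable, being homeomorphic to $\varphi(C_R)$. A further subsequence therefore converges to some $x$, and $m(g)\le F(x)-\langle\varphi_x,g\rangle\le\ell$.

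iv) ⇒ ii). All the $G^\varepsilon$ are infinite outside the closed set $K$, so we may work in $K$. Let $G$ be the Γ-limit of a subsequence, extended by $+\infty$. It is non-negative, convex and l.s.c., and $\inf_K\{G-\langle\cdot,g\rangle\}=m(g)$ for every $g$. The Fenchel–Moreau theorem gives

$$G(w)=\sup_{g\in Y^*}\{\langle w,g\rangle+m(g)\}, \tag{11}$$

a formula that also holds if $G\equiv+\infty$. Hence $G$ does not depend on the subsequence, and ii) follows.

iii) ⇔ iv). Apply Lemma 2.4 to $g+s\,l_0$ and use (6). Assertion iii) then says that, for all $g$ and all real $s$, the conditions $\liminf m_\varepsilon(g)\ge s$ and $\limsup m_\varepsilon(g)\ge s$ are equivalent. This is iv), and $D=\{m\ge0\}$.

Formula (7) now follows from (10). If $\langle w,l_0\rangle\ne1$, then $w\notin K$ and $G(w)=+\infty$. Let $\langle w,l_0\rangle=1$. By (11), $G(w)\ge\sup_{g\in D}\langle w,g\rangle$. Conversely, for every $g$ and every real $s\le m(g)$, the form $g+s\,l_0$ belongs to $D$ and takes the value $\langle w,g\rangle+s$ at $w$. This proves (8), and (9) follows. $\square$

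**Remark 2.6.** In [3], assertion iii) is also written $D'=D''$. These are the sets of forms $g$ with $g\circ\varphi\le F'$ and $g\circ\varphi\le F''$, respectively. This condition too is equivalent to i). It clearly follows from i), and then $D'=D''=D$ by (7).

For the converse, $G''$ is convex and l.s.c., so it is the supremum of its continuous affine minorants. By (H3), each of these agrees on $K$ with a linear form, which belongs to $D''$ by Theorem 2.1. If $D'=D''$, we obtain $F''=G''\circ\varphi\le\sup_{g\in D'}g\circ\varphi\le F'$.

## 3. Application to the lifting by subgraphs

Let $\Omega\subset\mathbb R^N$ be a bounded open set. Take $X=L^1(\Omega)$, and $Y=L^\infty(\Omega\times\mathbb R)$ with its weak-star topology. Let $\varphi_u=\mathbf 1_u$ be the characteristic function of $\{(x,t):u(x)>t\}$. Then (H1) holds with $K=\{w:0\le w\le1\}$.

Here the penalty can be computed. The pairs with midpoint $m$ are $(m+z,m-z)$ with $|z|\le\min\{m,1-m\}$. Hence

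$$\mu(m)=2\iint_{\Omega\times\mathbb R}\omega\,\min\{m,1-m\}\,\mathrm dx\,\mathrm dt,\qquad \omega:=\sum_j|g_j|\in L^1(\Omega\times\mathbb R).$$

For $v=\mathbf 1_u$ and $w\in K$, this gives

$$\rho(w)=\iint\omega\,|w-\mathbf 1_u|\,\mathrm dx\,\mathrm dt=\iint\omega\,(1-2\,\mathbf 1_u)(w-\mathbf 1_u)\,\mathrm dx\,\mathrm dt .$$

Thus $\rho$ is a weighted $L^1$ distance, and it is affine on $K$. Lemma 2.2 supplies a substitute for this distance at any extreme point of any compact convex metrizable set.

If $F:L^1(\Omega)\to(-\infty,+\infty]$ is proper, bounded below and has compact sublevel sets, Theorem 2.1 applies after adding a constant. It yields

$$(F_0)^{**}(\mathbf 1_u)=F(u)\qquad\text{for all }u\in L^1(\Omega).$$

This is identity (12) of [3], the starting point of the applications given there.

## 4. Extensions and perspectives

### 4.1. Non-metrizable sets

The two Γ-limits can also be defined by

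$$\sup_U\ \liminf_\varepsilon\ \inf_UF^\varepsilon\qquad\text{and}\qquad\sup_U\ \limsup_\varepsilon\ \inf_UF^\varepsilon, \tag{12}$$

where $U$ ranges over the open neighborhoods of $u$, and likewise for $G^\varepsilon$. In that case finitely many chord functions suffice.

**Proposition 4.1.** *Assume (H2), and assume (H1) without the metrizability of $K$. Then the conclusions of Theorem 2.1 hold for the Γ-limits defined by (12).*

**Proof.** Let $v=\varphi_u$. For every open $V\ni v$ we have $\inf_VG^\varepsilon\le\inf_{\varphi^{-1}(V)}F^\varepsilon$. This gives one inequality for each limit.

Conversely, fix an open $U\ni u$, $R>0$ and $\delta\in(0,1)$. The open sets $\{x:\langle\varphi_x-v,g\rangle>1\}$, $g\in Y^*$, cover the compact set $C_R\setminus U$. Let $g_1,\dots,g_n$ give a finite subcover. Define $\mu_j$ as in (3), without rescaling, and put $\rho(w)=\sum_{j\le n}\mu_j(\frac{v+w}2)$.

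As in Lemma 2.2, $\rho$ is finite, non-negative, concave and u.s.c. on $K$. Moreover $\rho(v)=0$, and $\rho\circ\varphi\ge1$ on $C_R\setminus U$. Let $t_\varepsilon=\min\{R,\inf_UF^\varepsilon\}$. Since $F^\varepsilon\ge t_\varepsilon$ outside $C_R\setminus U$, the convex l.s.c. function $t_\varepsilon(1-\rho)$ lies below $F_0^\varepsilon$ on $K$, hence below $G^\varepsilon$.

The set $V=Y\setminus\{w\in K:\rho(w)\ge\delta\}$ is an open neighborhood of $v$, and

$$\inf_VG^\varepsilon\ \ge\ (1-\delta)\min\{R,\ \inf_UF^\varepsilon\}\qquad\text{for every }\varepsilon .$$

Take the lower or upper limit in $\varepsilon$, and then the supremum over $U$, $R$ and $\delta$. For a constant sequence, (12) is the l.s.c. envelope, which gives the last assertion. $\square$

### 4.2. Scope of the result

Extremality cannot be dropped. If $v=(a+b)/2$ with $a\ne b$ in $K$, take $X=\{a,b,v\}$, let $\varphi$ be the inclusion, and set $F(a)=F(b)=0$ and $F(v)=1$. Then $\overline F(v)=1$, whereas $(F_0)^{**}(v)=0$.

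Theorem 2.1 determines the convexified functional at the lifted points only. Finding an explicit formula for it at other points is a separate problem. We do not address that problem, nor the no-gap theorem for integral functionals that [3] quotes from [14], nor the conjecture on the Mumford–Shah functional stated in [3, Section 5].

## References

[1] G. Alberti, G. Bouchitté, G. Dal Maso, The calibration method for the Mumford–Shah functional and free-discontinuity problems, Calc. Var. Partial Differ. Equ. 16 (2003) 299–333.

[2] A. Chambolle, Convex representation for lower semicontinuous envelopes of functionals in $L^1$, J. Convex Anal. 8 (1) (2001) 149–170.

[3] G. Bouchitté, M. Phan, A duality recipe for non-convex variational problems, C. R. Mecanique 346 (2018) 206–221.

[4] R.R. Phelps, Lectures on Choquet's Theorem, second edition, Lect. Notes Math., vol. 1757, Springer, 2001.

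[5] J.-B. Bru, W. de Siqueira Pedra, Remarks on the Γ-regularization of non-convex and non-semi-continuous functions on topological vector spaces, arXiv:1610.03411.

[6] T. Ruf, B. Schmidt, Unique minimizers and the representation of convex envelopes in locally convex vector spaces, arXiv:2108.05619.

[7] W. Rudin, Functional Analysis, second edition, McGraw-Hill, 1991.

[8] A. Brøndsted, Milman's theorem for convex functions, Math. Scand. 19 (1966) 5–10.

[9] M. Jerison, A property of extreme points of compact convex sets, Proc. Amer. Math. Soc. 5 (1954) 782–783.

[10] A.A. Tolstonogov, Extreme continuous selectors of multivalued maps and their applications, J. Differ. Equ. 122 (1995) 161–180.

[11] A.M. Macbeath, A theorem on non-homogeneous lattices, Ann. Math. (2) 56 (1952) 269–293.

[12] F.S. De Blasi, G. Pianigiani, Non-convex-valued differential inclusions in Banach spaces, J. Math. Anal. Appl. 157 (1991) 469–494.

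[13] G. Dal Maso, An Introduction to Γ-Convergence, Birkhäuser, Boston, 1993.

[14] G. Bouchitté, I. Fragalà, A duality theory for non-convex problems in the calculus of variations, arXiv:1607.02878.
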